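# When Separate Spectral Sparsity Implies Low Rank for Finite Time-Vertex Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent reconstruction framework for finite time-vertex graph signals (FTVGS) combines a low-rank prior with two sparsity priors: each snapshot has few graph frequencies, and each vertex has few temporal frequencies. We ask whether the first prior follows from the other two. On the unweighted path it does not. However, for $N$ vertices, $T=O(N)$ instants, and a graph Fourier basis that is uniformly random apart from its constant vector, we prove that with probability at least $1-e^{-cN}$ every signal satisfies
$$\|X\|_*\le C(\|F_{\mathcal G}\|_1+\|F_{\mathcal T}\|_1)/\sqrt N,$$
where $F_{\mathcal G}$ and $F_{\mathcal T}$ are its graph and temporal spectra. Analogous bounds hold for the rank and for logarithmic penalties. This extends Kashin's theorem to Kronecker products without logarithmic loss. For every connected graph with generic edge and self-loop weights, we also prove an exact result. If each snapshot has at most $a$ graph frequencies, each vertex has at most $b$ temporal frequencies, and $a(b+1)\le N$, then at most $b$ temporal frequencies occur in the whole signal. This threshold is sharp when $b<N$ and $b+1$ divides $T$.

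## I. Introduction

Data recorded over time on a network form a matrix $X$, with one row for each vertex and one column for each instant. Sheng, Shu, Feng and Hu [1] study the reconstruction of such an FTVGS from samples confined to a random submatrix. Since a low-rank penalty alone cannot fill in an unobserved row or column, their framework, LSSP, adds two sparsity penalties and a smoothness penalty.

The sparsity penalties are unusual. They do not act on the joint time-vertex Fourier transform (JFT). One acts on the graph spectra of the snapshots and the other on the temporal spectra of the vertices. Neither asks different snapshots, or different vertices, to use the same frequencies, and each alone allows full rank. The low-rank penalty therefore appears to be what ties the rows and columns together.

This raises a question: *do the two sparsity priors together already force low rank?* The answer depends on the graph. On a path, let the $i$-th vertex oscillate with frequency proportional to $2i-1$. Every time series is a single cosine and every snapshot is a single graph mode, yet the rank is full. We show that this coincidence is exceptional in two precise senses.

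The contributions are as follows.

- For a uniformly random graph Fourier basis, the two sparsity penalties dominate the low-rank penalty with high probability, simultaneously for all signals (Theorem 1). Exact sparsity is not required. The constant is absolute for $T\le N$ and grows at most like $\log(2+T/N)$ in general.
- For every connected graph with generic edge and self-loop weights, separate sparsity with $a(b+1)\le N$ forces a common temporal support (Theorem 2). We give matching counterexamples when $b<N$ and $b+1$ divides $T$.
- In the random model, we bound the effect of deleting the low-rank term from LSSP. In the generic model, for prime $T$ and $ab$ at most a small multiple of $\min\{N,T\}$, we show that $O(ab)$ samples from a sufficiently large submatrix determine all separately sparse signals.

Section II reviews related work and Section III gives the model. Section IV states the main results, Section V gives their consequences, and Section VI discusses sharpness. Section VII concludes. The longer proofs are in the appendices.

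We write $[N]=\{1,\dots,N\}$. The singular values of $X$ are $\sigma_j(X)$, and $\|X\|_*$ and $\|X\|_F$ are its nuclear and Frobenius norms. The quantities $\|\cdot\|_p$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. The letters $c,C$ denote positive absolute constants. A constant $C_\theta$ depends only on $\theta$ and may change from line to line.

## II. Related Works

### A. Spectral models and uncertainty principles

Sampling theory for FTVGS usually assumes that the JFT has small support, often contained in a few rows and columns [2], [3]. Theorem 2 derives this structure from separate sparsity.

The uncertainty principle of [4] concerns concentration in the vertex-time and joint spectral domains. Coherence bounds [5] constrain the product of two support sizes. Neither bounds the rank.

Chebotarëv's theorem says that every minor of a discrete Fourier transform (DFT) matrix of prime order is nonzero [6]. Emmrich [7] proved the same for eigenvector matrices whose characteristic polynomial has a Galois group containing the alternating group. Such results give $\|x\|_0+\|\hat x\|_0\ge N+1$ for one nonzero signal. For generic weights, Lemma 5 extends this inequality to families of signals. Its use of matroid partition and Laplace expansion is familiar from rigidity theory [8].

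### B. Kashin's theorem and tensor products

Kashin's theorem [9] states that a random orthogonal matrix $U$ satisfies, with high probability,
$$\|x\|_2\le C(\|x\|_1+\|U^\top x\|_1)/\sqrt N\qquad\text{for all }x.$$
This corresponds to $T=1$ in Theorem 1. It cannot be applied column by column here, because the temporal transform mixes the columns.

Indyk and Szarek [10] tensorize almost Euclidean subspaces of $\ell_1$. In our setting, this would involve all four of $X$, $F_{\mathcal G}$, $F_{\mathcal T}$ and the JFT. Merkulov et al. [11] use just two bases related by a Kronecker product for quantization, and note that Kashin's guarantee may then be lost. Corollary 1 gives a guarantee that survives in our random model.

The closest precedent is product expansion of random codes, due to Kalachev and Panteleev [12] and to Dinur, Hsieh, Lin and Vidick [13]. Over a finite field, it bounds the rank of a dual tensor codeword by a constant times its Hamming weight divided by the block length. From [12] we borrow the strategy of treating large rank by a union bound and small rank through a few sparse columns. Hamming-weight statements do not control approximate sparsity, so we replace rank by a log-determinant and select columns by ridge leverage scores [14]. Only one of our two factors is random.

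## III. Model

Let $\mathcal G$ be a connected graph with $N\ge2$ vertices and incidence matrix $Q$. Let $U=\Psi_{\mathcal G}$ be a real orthonormal eigenbasis of a Laplacian of $\mathcal G$, with columns $u_1,\dots,u_N$. The temporal basis $\Psi_{\mathcal T}$ is any fixed unitary $T\times T$ matrix, such as the DFT. As in [1], the two spectra of $X\in\mathbb C^{N\times T}$ are defined by
$$X=\Psi_{\mathcal G}F_{\mathcal G},\qquad X^\top=\Psi_{\mathcal T}F_{\mathcal T}.$$

For integers $a,b\ge1$, call $X$ **$(a,b)$-separately sparse** if every column of $F_{\mathcal G}$ has at most $a$ nonzero entries and every column of $F_{\mathcal T}$ has at most $b$. The supports may vary from column to column.

To treat approximate sparsity, put
$$f_r(X)=\sum_j\log(1+\sigma_j(X)),\qquad \Phi(F)=\frac1N\sum_{k,t}\log\big(1+\sqrt N|F(k,t)|\big).$$
The first is the low-rank penalty of LSSP. The second is a normalized log-sum penalty, which underlies reweighted $\ell_1$ minimization [15]. Set $\kappa=\log(2+T/N)$.

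We use one of two assumptions.

**Assumption 1** (random basis). We have $u_1=\mathbf 1/\sqrt N$, and $(u_2,\dots,u_N)$ is a uniformly random orthonormal basis of $\mathbf 1^\perp$.

This is the Fourier basis of a randomly weighted complete graph. Let $\Pi=I-u_1u_1^\top$, and draw $W$ from the Gaussian orthogonal ensemble. For small $\eta>0$, the matrix $N\Pi+\eta\Pi W\Pi$ is a Laplacian with positive edge weights. Up to signs and order, its eigenbasis has the stated law.

**Assumption 2** (generic weights). The Laplacian is $L=Q\operatorname{diag}(w)Q^\top+\operatorname{diag}(v)$, with positive edge weights $w$ and self-loop weights $v$. The weights are algebraically independent over $\mathbb K$, the algebraic closure in $\mathbb C$ of the field generated by the entries of $\Psi_{\mathcal T}$.

Since $\mathbb K$ is countable, Assumption 2 holds for almost every choice of positive weights on every connected graph. It makes the spectrum simple, because the discriminant is a nonzero rational polynomial in the weights.

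## IV. From Separate Sparsity to Low Rank

### A. Random Fourier bases

For real matrices with $N$ rows, define
$$D(Y)=\log\det(I+YY^\top),\qquad \Delta(Y,Y')=D(Y)+D(Y')-D([Y,Y']),$$
$$h(Y)=\Delta(Y,Y),\qquad \Lambda(A)=\frac1N\sum_{k,t}\log\big(1+NA(k,t)^2\big).$$
We abbreviate $\Lambda(A)+\Lambda(B)$ to $\Lambda(A,B)$. The quantity $\Delta$ measures how much the dominant column spaces of two matrices overlap. The first lemma shows that a random rotation makes this overlap small.

**Lemma 1.** Under Assumption 1, let $m$ be even with $2\le m\le (N-1)/4$. Fix $A,B\in\mathbb R^{N\times m}$ and $r>0$. With probability at least $1-e^{-r}$,
$$\Delta(\Pi UA,\Pi B)\le\frac{6mD(\Pi UA)+16r}{N}.$$

A weighted union bound makes the estimate uniform, at a cost measured by $\Lambda$.

**Lemma 2.** Under Assumption 1, let $0<\theta\le1/20$ and $T\ge N\ge4/\theta$. Fix a real orthogonal $T\times T$ matrix $V$. With probability at least $1-2e^{-\theta N}$, both of the following hold.

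(i) For all even $m\le\theta N$ and all $A,B\in\mathbb R^{N\times m}$,
$$\Delta(\Pi UA,\Pi B)\le32\theta\big(D(\Pi UA)+D(\Pi B)+m\big)+C_\theta\Lambda(A,B).$$

(ii) For all $X\in\mathbb R^{N\times T}$,
$$h(\Pi X)\le84\theta\big(N+D(\Pi X)\big)+C_\theta\kappa\,\Lambda(U^\top X,XV).$$

Part (ii) is useful when $D(\Pi X)$ is at least proportional to $N$. For smaller values, we reduce the number of columns and use part (i).

**Lemma 3.** Let $Y\in\mathbb R^{N\times T}$, let $d=D(Y)>0$, and let $m\ge d$ be an integer. There is a random $T\times m$ matrix $\Xi$ such that
$$\mathbb E\,(Y\Xi)(Y\Xi)^\top=YY^\top,\qquad (1-d/m)d\le\mathbb E D(Y\Xi)\le d,$$
and $\mathbb E\Lambda(F\Xi)\le(m/d)\Lambda(F)$ for every $F\in\mathbb R^{N\times T}$.

Lemmas 1–3 are proved in Appendices A–C. They lead to the first main result, proved in Appendix D.

**Theorem 1.** Under Assumption 1, with probability at least $1-e^{-cN}$, every $X\in\mathbb C^{N\times T}$ satisfies
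$$f_r(X)\le C\kappa\big(\Phi(F_{\mathcal G})+\Phi(F_{\mathcal T})\big).\tag{1}$$

**Corollary 1.** On the same event, for all $X$ and all $0<p\le1$,
$$\operatorname{rank}X\le\frac{C\kappa}{N}\big(\|F_{\mathcal G}\|_0+\|F_{\mathcal T}\|_0\big),$$
$$\sum_j\sigma_j(X)^p\le\frac{C\kappa}{N^{1-p/2}}\big(\|F_{\mathcal G}\|_p^p+\|F_{\mathcal T}\|_p^p\big).$$
Moreover, every $M\in\mathbb C^{N\times T}$ can be written as $M=\Psi_{\mathcal G}A+B\Psi_{\mathcal T}^\top$ with
$$\|A\|_\infty,\ \|B\|_\infty\le C\kappa\,\sigma_1(M)/\sqrt N.$$

*Proof.* Apply (1) to $X/\tau$. Dividing by $\log(1/\tau)$ and letting $\tau\to0$ gives the rank bound. Multiplying by $\tau$ and letting $\tau\to\infty$ gives $p=1$. For $p<1$, integrate against $\tau^{p-1}d\tau$ over $(0,\infty)$, which turns $\log(1+x/\tau)$ into a constant multiple of $x^p$. The last assertion is the dual of the norm inequality for $p=1$. ∎

### B. Generic weights on an arbitrary connected graph

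The eigenbasis of a sparse graph depends on far fewer than $N^2$ parameters. For the following determinants, it nevertheless behaves like a fully generic matrix.

**Lemma 4.** Under Assumption 2, let $\mathcal I\subseteq[N]$, and let $n_1,\dots,n_N\ge0$ be integers with sum $|\mathcal I|$. Let $c_{ik}\in\mathbb K^{n_k}$ be row vectors for $i\in\mathcal I$ and $k\in[N]$. Suppose $\mathcal I$ has a partition into possibly empty sets $\mathcal I_k$ such that $(c_{ik})_{i\in\mathcal I_k}$ is a basis of $\mathbb K^{n_k}$. Then the square matrix with rows
$$\big(u_1(i)c_{i1},\dots,u_N(i)c_{iN}\big),\qquad i\in\mathcal I,$$
is nonsingular.

Consequently, independence of spectrally sparse signals over $\mathbb K$ can be seen at a single vertex.

**Lemma 5.** Under Assumption 2, let $x_1,\dots,x_m\in\mathbb C^N$ be linearly independent over $\mathbb K$, with $\sum_t\|U^\top x_t\|_0\le N$. Then there is a vertex $i$ at which the numbers $x_1(i),\dots,x_m(i)$ are linearly independent over $\mathbb K$.

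**Theorem 2.** Under Assumption 2, suppose that
$$a(b+1)\le N.$$
Then every $(a,b)$-separately sparse $X$ has a vertex whose time series contains all temporal frequencies that occur in $X$. Hence $F_{\mathcal T}$ has at most $b$ nonzero rows, and $\operatorname{rank}X\le b$.

If in addition $\Psi_{\mathcal T}$ is the DFT of prime order $T>(a+1)(b-1)$, then $F_{\mathcal G}$ has at most $a$ nonzero rows. The JFT is then supported in an $a\times b$ submatrix, and $\operatorname{rank}X\le\min\{a,b\}$.

The proofs are in Appendices E and F.

## V. Consequences for Reconstruction and Sampling

### A. The LSSP objective

The weights $1/(|F(k,t)|+\zeta)$ in [1] arise from linearizing the penalty $P_\zeta(F)=\sum_{k,t}\log(1+|F(k,t)|/\zeta)$; see [15]. The corresponding objective is $J=f_r+J_0$, where
$$J_0(X)=\gamma_{\mathcal G}P_\zeta(F_{\mathcal G})+\gamma_{\mathcal T}P_\zeta(F_{\mathcal T})+\gamma_d\|XD_2\|_F^2.$$
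Here $D_2$ is the second temporal difference and $\gamma_d\ge0$.

**Corollary 2.** Let $0<\zeta\le N^{-1/2}$ and $\gamma=\min\{\gamma_{\mathcal G},\gamma_{\mathcal T}\}>0$. On the event of Theorem 1,
$$J_0\le J\le\Big(1+\frac{C\kappa}{\gamma N}\Big)J_0.$$
Thus, for any sampling set and observed values, a global minimizer of $J_0$ under the sample constraints minimizes $J$ to within this factor.

*Proof.* Use $N\Phi\le P_\zeta$ in (1). ∎

This compares objective values. It does not assert that the minimizers are close.

### B. Subset random sampling

The scheme of [1] selects vertices $\mathcal I$ and instants $\mathcal J$, and then draws entries uniformly from $\mathcal I\times\mathcal J$ with replacement.

**Corollary 3.** Under Assumption 2, let $2a(2b+1)\le N$, and let $\Psi_{\mathcal T}$ be the DFT of prime order $T>(2a+1)(2b-1)$. Suppose $|\mathcal I|\ge8ab$ and $|\mathcal J|\ge4b$. With probability at least $1-e^{-ab}$, no two distinct $(a,b)$-separately sparse signals agree on $32ab$ drawn entries.

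*Proof.* Call a draw useful if no earlier useful draw has its vertex and fewer than $2a$ earlier useful draws have its instant. Until there are $4ab$ useful draws, at most half of $\mathcal I$ and half of $\mathcal J$ are excluded. Each draw is therefore useful with conditional probability at least $1/4$. By the Chernoff bound, $4ab$ useful draws occur with probability at least $1-e^{-ab}$.

Sort these draws by instant and deal them cyclically into $2a$ groups. Each group has $2b$ distinct instants.

The difference of two signals in the class is $(2a,2b)$-separately sparse. By Theorem 2, its JFT lies in some $\mathcal A\times\mathcal B$ with $|\mathcal A|=2a$ and $|\mathcal B|=2b$. A sample at $(i,t)$ gives an equation with coefficient row $(u_k(i)\Psi_{\mathcal T}(t,\mathcal B))_{k\in\mathcal A}$. Within each group, the vectors $\Psi_{\mathcal T}(t,\mathcal B)$ form a basis by Chebotarëv's theorem. Lemma 4 shows that the system is nonsingular. ∎

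The order $ab$ is optimal, since the class contains subspaces of dimension $ab$. The uniqueness includes all unsampled rows and columns, but we do not claim an efficient decoder.

## VI. Sharpness and Discussion

The normalization in (1) is optimal up to a constant. Take $T=N$, and let $X$ be constant across vertices and a pure DFT tone in time. Then $f_r(X)=\Phi(F_{\mathcal G})=\Phi(F_{\mathcal T})$ at every amplitude.

For any graph, Rotfel'd's inequality $f_r(A+B)\le f_r(A)+f_r(B)$ [16], applied to the entries of $F_{\mathcal G}$, gives
$$f_r(X)\le N\Phi(F_{\mathcal G}).\tag{2}$$
Without an assumption on the graph, the second spectrum cannot improve the order of this factor $N$.

**Proposition 1.** On the unweighted path, with the DFT of order $T=4N$, there is a $(1,2)$-separately sparse signal of rank $N$ with
$$f_r(X)\ge\frac N{12}\big(\Phi(F_{\mathcal G})+\Phi(F_{\mathcal T})\big).$$

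*Proof.* Put $X(i,t)=\cos(\pi(2i-1)t/(2N))$ for $i\in[N]$ and $0\le t<4N$. The first $N$ columns are the Laplacian eigenvectors of the path, up to normalization. Every other column is zero or equals one of these up to sign.

Row $i$ has the two frequencies $\pm(2i-1)$ modulo $4N$. The rows are thus orthogonal, and all $N$ singular values equal $\sqrt{2N}$. Hence $f_r(X)\ge\frac N2\log(1+N)$. The two spectra have at most $6N$ nonzero entries in total, each of modulus at most $\sqrt N$. So $\Phi(F_{\mathcal G})+\Phi(F_{\mathcal T})\le6\log(1+N)$. ∎

This example is analogous to the identity-matrix obstruction in [12, Remark 2].

**Proposition 2.** Suppose $b+1\le N<a(b+1)$, and let $\Psi_{\mathcal T}$ be a DFT whose order is divisible by $b+1$. For every connected graph and all positive weights, some $(a,b)$-separately sparse signal has $b+1$ temporal frequencies.

*Proof.* Put $q=b+1$, and let $u_1$ be the eigenvector of the smallest eigenvalue. It has no zero entry by the Perron–Frobenius theorem. Choose sets $\mathcal A_0,\dots,\mathcal A_{q-1}\subseteq[N]$ of size at most $a$, such that the index $1$ lies in exactly two sets and every other index in exactly one.

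The $q$-periodic signals with snapshots $x_t\in\operatorname{span}\{u_k:k\in\mathcal A_t\}$ form a space of dimension $N+1$. Up to scaling, their only possible nonzero temporal Fourier coefficients are
$$y_l=\sum_{t=0}^{q-1}e^{-2\pi\mathrm i lt/q}x_t,\qquad l\in\mathbb Z_q.$$
Choose a surjection $i\mapsto l(i)$ from $[N]$ to $\mathbb Z_q$. The $N$ equations $y_{l(i)}(i)=0$ have a nonzero solution, which is $(a,b)$-separately sparse.

If some $y_l$ were zero, the coefficient of every $u_k$ with $k\ne1$ would vanish. All the $y_l$ would then be multiples of $u_1$, and the equations would force them all to vanish. So all $q$ frequencies occur. ∎

Table I compares the three settings.

**Table I. What the two sparsity priors imply.**

| Graph model | Sparsity required | Conclusion |
|---|---|---|
| Unweighted path, $T=4N$ | Even $(a,b)=(1,2)$ | Full rank is possible |
| Connected, generic edge and self-loop weights | Exact, $a(b+1)\le N$ | At most $b$ temporal frequencies |
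| Uniformly random Fourier basis | None | Inequality (1), with high probability |

Theorem 2 has no stability uniform over the weights. Generic weights can be arbitrarily close to those of the unweighted path, and the signal of Proposition 1 then remains approximately sparse. Theorem 1 is stable, but its graph model is dense.

## VII. Conclusion

Whether low rank is an independent prior depends on the graph. It is independent on the unweighted path. It is dominated by the two sparsity priors for a random Fourier basis, and it follows from exact separate sparsity for generic edge and self-loop weights when $a(b+1)\le N$. We leave open whether (1) holds for sparse random graphs, and whether Theorem 2 holds without self-loops.

## Appendix A. Proof of Lemma 1

Put $n=N-1$. Deleting the first row of $A$ gives a deterministic matrix with the same singular values $\sigma_1,\dots,\sigma_m$ as $\Pi UA$. Right multiplication of either argument by an orthogonal matrix preserves $\Delta$. We may therefore assume
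$$\Pi UA=[\sigma_1w_1,\dots,\sigma_mw_m],$$
where $(w_j)$ is a uniformly random orthonormal frame in $\mathbf 1^\perp$.

Fix an $m$-dimensional subspace $E\subseteq\mathbf 1^\perp$ containing the range of $\Pi B$. Let $\delta_j$ be the distance from $w_j$ to $E+\operatorname{span}(w_1,\dots,w_{j-1})$.

The number $e^{D(Y)}$ is the Gram determinant of the columns of $Y$ stacked on an identity matrix. Apply Gram–Schmidt to these columns for $Y=[\Pi B,\Pi UA]$. This gives
$$D([\Pi B,\Pi UA])\ge D(\Pi B)+\sum_j\log(1+\sigma_j^2\delta_j^2).$$
With $q_j=\sigma_j^2/(1+\sigma_j^2)$, concavity of the logarithm yields
$$\Delta(\Pi UA,\Pi B)\le-\sum_j\log(1-q_j+q_j\delta_j^2)\le-\sum_jq_j\log\delta_j^2.$$

Conditionally on $w_1,\dots,w_{j-1}$, the variable $\delta_j^2$ almost surely has law $\mathrm{Beta}(p,m/2)$, where $p=(n-j+1-m)/2\ge n/4$. For $s=n/8$, its conditional moment of order $-s$ is
$$\prod_{i=0}^{m/2-1}\frac{p+i}{p-s+i}\le2^{m/2}.$$
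By Jensen's inequality, its conditional moment of order $-sq_j$ is at most $2^{mq_j/2}$. Since $\sum_jq_j\le D(\Pi UA)$, we obtain $\mathbb E e^{s\Delta}\le2^{mD(\Pi UA)/2}$.

Markov's inequality gives $\Delta\le(3mD(\Pi UA)+8r)/n$ with probability at least $1-e^{-r}$. Finally, $n\ge N/2$. ∎

## Appendix B. Proof of Lemma 2

*Perturbation.* The function $x\mapsto\sqrt{\log(1+x^2)}$ is 1-Lipschitz on $[0,\infty)$. Mirsky's inequality $\sum_j(\sigma_j(Y)-\sigma_j(Y'))^2\le\|Y-Y'\|_F^2$ [16] shows that $\sqrt D$ is 1-Lipschitz in Frobenius norm. Thus, for $0<\theta\le1$,
$$|D(Y')-D(Y)|\le\theta D(Y)+\frac2\theta\|Y-Y'\|_F^2.\tag{3}$$
Fischer's determinant inequality gives $D([Y_1,Y_2])\le D(Y_1)+D(Y_2)$. It follows that
$$|\Delta(Y_1',Y_2')-\Delta(Y_1,Y_2)|\le\sum_{i=1}^2\Big(2\theta D(Y_i)+\frac4\theta\|Y_i-Y_i'\|_F^2\Big).\tag{4}$$

*Rounding and counting.* Call a matrix a lattice matrix if its entries lie in $\mathbb Z/\sqrt N$. Let $\tilde A$ be obtained by rounding the entries of $A$ toward zero onto this lattice. Since $\min\{x,1\}\le2\log(1+x)$,
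$$\Lambda(\tilde A)\le\Lambda(A),\qquad\|A-\tilde A\|_F^2\le2\Lambda(A).\tag{5}$$
For $\beta\ge1$,
$$\sum_{z\in\mathbb Z}(1+z^2)^{-\beta}\le1+2^{2-\beta}\sum_{z\ge1}\frac1{1+z^2}\le1+5\cdot2^{-\beta}.$$
Summing over lattice pairs of a fixed shape with $M$ entries in total therefore gives
$$\sum_{\tilde A,\tilde B}e^{-\beta N\Lambda(\tilde A,\tilde B)}\le\exp(5\cdot2^{-\beta}M).\tag{6}$$

*Proof of (i).* Take $\beta=\log_2(10/\theta)$. For each even $m$ with $2\le m\le\theta N$ and each pair of $N\times m$ lattice matrices, apply Lemma 1 with
$$r=N\big(\beta\Lambda(\tilde A,\tilde B)+2\theta m\big).$$
By (6), the total failure probability is at most $\sum_{m=2,4,\dots}e^{-\theta Nm}\le e^{-\theta N}$. Outside this event, all these pairs satisfy
$$\Delta(\Pi U\tilde A,\Pi\tilde B)\le6\theta D(\Pi U\tilde A)+32\theta m+16\beta\Lambda(\tilde A,\tilde B).$$
For arbitrary $A,B$, equations (3) and (5) give $D(\Pi U\tilde A)\le2D(\Pi UA)+4\Lambda(A)$. Equations (4) and (5) now give (i).

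*Proof of (ii).* Fix an even $m\in[\theta N/2,\theta N]$, and take
$$\beta=\log_2\frac{10T}{\theta m}\le C_\theta\kappa.$$
For each $N\times T$ lattice matrix $\tilde G$, fix a matrix $Z\in\mathbb R^{T\times m}$ of orthonormal leading right singular vectors of $\Pi U\tilde G$. This choice can be made independently of $U$, since $U^\top\Pi U=\operatorname{diag}(0,1,\dots,1)$.

For each lattice pair $(\tilde G,\tilde H)$, apply Lemma 1 to $(\tilde GZ,\tilde HV^\top Z)$ with $r=N(\beta\Lambda(\tilde G,\tilde H)+2\theta m)$. By (6), the total failure probability is at most $e^{-\theta Nm}\le e^{-\theta N}$. We work outside this event.

Given $X$, put $G=U^\top X$, $H=XV$ and $\Lambda=\Lambda(G,H)$. Round $G$ and $H$, and set
$$Y=\Pi U\tilde GZ,\qquad Y'=\Pi\tilde HV^\top Z.$$
Because $UG=HV^\top$, (5) gives $\|Y-Y'\|_F^2\le4\Lambda$. By (4) and Lemma 1,
$$h(Y)\le\Delta(Y,Y')+4\theta D(Y)+16\Lambda/\theta\le10\theta D(Y)+32\theta m+C_\theta\kappa\Lambda.$$

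In terms of singular values,
$$h(Y)=\sum_j\log\frac{(1+\sigma_j^2)^2}{1+2\sigma_j^2}.\tag{7}$$
Each summand is nonnegative, increasing in $\sigma_j$, and at least $\log(1+\sigma_j^2)-\log2$. Thus $D(Y)\le h(Y)+m$. Since $10\theta\le1/2$, we obtain $h(Y)\le84\theta m+C_\theta\kappa\Lambda$.

The matrix $Y$ retains the $m$ largest singular values of $\Pi U\tilde G$, so
$$h(\Pi U\tilde G)\le\frac Nmh(Y)\le84\theta N+C_\theta\kappa\Lambda.$$
Finally, (4) and (5) give $h(\Pi X)\le h(\Pi U\tilde G)+4\theta D(\Pi X)+16\Lambda/\theta$. ∎

## Appendix C. Proof of Lemma 3

Let $y_t$ be the columns of $Y$, and put
$$\Sigma=YY^\top,\qquad p_t=y_t^\top(I+\Sigma)^{-1}y_t/d.$$
Then $p_t\le1/d$, and $\sum_tp_t\le1$ because $x/(1+x)\le\log(1+x)$. Choose the columns of $\Xi$ independently. Each equals $e_t/\sqrt{mp_t}$ with probability $p_t$, and equals zero with the remaining probability.

Let $a_j$ be the columns of $Y\Xi$, and let $S=\sum_ja_ja_j^\top$. Then $\mathbb ES=\Sigma$, and concavity of $\log\det$ gives $\mathbb ED(Y\Xi)\le d$.

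For $x\ge0$, the function $u\mapsto u\log(1+x/u)$ is nondecreasing. Since $mp_t\le m/d$ and $m/d\ge1$,
$$\mathbb E\Lambda(F\Xi)=\frac1N\sum_{k,\ t:p_t>0}mp_t\log\Big(1+\frac{NF(k,t)^2}{mp_t}\Big)\le\frac md\Lambda(F).$$

It remains to bound $\mathbb ED(Y\Xi)$ from below. For $0<s\le1$, the Sherman–Morrison formula gives
$$\frac{\partial}{\partial s}\log\det(I+sS)=\sum_j\frac{x_j}{1+sx_j},\qquad x_j=a_j^\top\big(I+s(S-a_ja_j^\top)\big)^{-1}a_j.$$
For $a\ne0$, the function
$$M\mapsto\frac1{a^\top M^{-1}a}=\min_{a^\top z=1}z^\top Mz$$
is concave and increasing on positive definite matrices. So $x_j/(1+sx_j)=1/(s+1/x_j)$ is a convex decreasing function of $S-a_ja_j^\top$. This matrix is independent of $a_j$ and has mean at most $\Sigma$. Jensen's inequality yields
$$\mathbb E\Big[\frac{x_j}{1+sx_j}\,\Big|\,a_j\Big]\ge\frac{\bar x_j}{1+s\bar x_j},\qquad\bar x_j=a_j^\top(I+s\Sigma)^{-1}a_j.$$
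Moreover, $s\bar x_j\le a_j^\top(I+\Sigma)^{-1}a_j\le d/m$. The expected derivative is therefore at least $(1-d/m)\operatorname{tr}\big(\Sigma(I+s\Sigma)^{-1}\big)$. Integrating over $s\in(0,1)$ gives $(1-d/m)d$. ∎

## Appendix D. Proof of Theorem 1

*Reductions.* Write $G=F_{\mathcal G}=U^\top X$ and $H=F_{\mathcal T}^\top=XV$, where $V$ is unitary. Replace $X$ by $[\operatorname{Re}X,\operatorname{Im}X]$ and $V$ by its real orthogonal representation. This at most doubles each $\Phi$, and the old singular values are at most $\sqrt2$ times the new ones. If necessary, append zero columns to $X$ and an identity block to $V$. These steps at most double $\kappa$. We may thus assume that everything is real and $T\ge N$.

Fix $\varepsilon=1/4000$. For $N$ below any absolute constant, (2) proves the theorem deterministically. For larger $N$, we work on the events of Lemma 2 for $\theta=\varepsilon^2$ and $\theta=\varepsilon^4$. Their intersection has probability at least $1-e^{-cN}$.

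*An estimate at one scale.* For any $X$, put $Y=\Pi X$ and $d=D(Y)$. We claim that
$$\sum_j\log^+\frac{\sigma_j(Y)^2}{2}\le252\varepsilon D(Y)+C_\varepsilon\kappa\,\Lambda(G,H).\tag{8}$$
If $d<1$, the left side is zero. In all cases it is at most $h(Y)$, by (7). If $d>\varepsilon^3N/2$, the claim follows from Lemma 2(ii) with $\theta=\varepsilon^4$.

Suppose then that $1\le d\le\varepsilon^3N/2$. Choose an even $m\in[d/\varepsilon,2d/\varepsilon]$, so that $m\le\varepsilon^2N$. Apply Lemma 3 to $\Pi UG=Y$ and to $\Pi H=YV$, obtaining $\Xi_1$ and $\Xi_2$. Put $A=G\Xi_1$ and $B=H\Xi_2$.

Both $\Pi UA$ and $\Pi B$ have expected outer product $YY^\top$. Lemma 3 and concavity of $\log\det$ give
$$\mathbb E\Delta(\Pi UA,\Pi B)\ge2(1-\varepsilon)d-\log\det(I+2YY^\top)=h(Y)-2\varepsilon d.$$
Lemma 2(i) holds for all $A,B$, so we may also average it over $\Xi_1,\Xi_2$. This gives
$$\mathbb E\Delta(\Pi UA,\Pi B)\le32\varepsilon^2(2d+m)+C_\varepsilon\Lambda(G,H)\le128\varepsilon d+C_\varepsilon\Lambda(G,H).$$
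These two inequalities prove (8).

*Integration over scales.* For $x>0$,
$$\int_0^1\log\Big(1+\frac{x^2}{\tau^2}\Big)d\tau=\log(1+x^2)+2x\arctan\frac1x\le7\log(1+x).$$
With $y=x/\sqrt2$, the integral $\int_0^1\log^+(y^2/\tau^2)\,d\tau$ equals $2y$ for $y\le1$ and $2+2\log y$ for $y\ge1$. In both cases it is at least $2\log(1+y)\ge\log(1+x)$.

Apply (8) to $X/\tau$ and integrate over $\tau\in(0,1)$. We obtain
$$f_r(Y)\le1764\,\varepsilon f_r(Y)+C_\varepsilon\kappa\big(\Phi(G)+\Phi(H)\big).$$
Since $1764\varepsilon<1/2$, this gives $f_r(Y)\le C\kappa(\Phi(G)+\Phi(H))$.

*The constant mode.* Write $X=u_1z^\top+Y$. For each vertex $i$,
$$\|z\|_2=\sqrt N\|X(i,:)-Y(i,:)\|_2\le\sqrt N\|H(i,:)\|_1+\sqrt N\|Y(i,:)\|_2.$$
Apply the subadditive concave function $\log(1+\cdot)$ and average over $i$. This gives
$$\log(1+\|z\|_2)\le\Phi(H)+\log(1+\|Y\|_F)\le\Phi(H)+f_r(Y).$$
Rotfel'd's inequality now gives $f_r(X)\le\Phi(H)+2f_r(Y)$, which proves (1). ∎

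## Appendix E. Proof of Lemma 4

For nonnegative integers $n_k$ with sum $N$, a *form of content* $(n_k)$ is an expression
$$F=\sum_\varphi c_\varphi\prod_{i=1}^Nu_{\varphi(i)}(i),$$
where $\varphi:[N]\to[N]$ ranges over the maps taking each value $k$ exactly $n_k$ times. Call the form nonzero if some $c_\varphi\ne0$. Whether its value vanishes does not depend on how the eigenvectors are scaled.

Expand the determinant in the lemma by column blocks and multiply by $\prod_{i\notin\mathcal I}u_1(i)$. The result is a form with coefficients in $\mathbb K$, and the given partition supplies a nonzero coefficient. It suffices to show that no nonzero form over $\mathbb K$ vanishes under Assumption 2.

*The spectral covering.* Let $\mathcal L$ be the set of complex symmetric matrices with simple spectrum whose off-diagonal entries vanish outside the edges of $\mathcal G$. Let $\mathcal W$ consist of these matrices together with an ordering $(\lambda_1,\dots,\lambda_N)$ of their eigenvalues. It is a smooth variety and a finite covering of $\mathcal L$. Its connected components are irreducible and are defined over $\overline{\mathbb Q}\subseteq\mathbb K$.

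The zero set of a form is Zariski closed in $\mathcal W$, since the columns of $\operatorname{adj}(\lambda_kI-L)$ span the $k$-th eigenspace. For a form over $\mathbb K$, this zero set is defined over $\mathbb K$. Under Assumption 2, a point above $L$ has transcendence degree $\dim\mathcal W$ over $\mathbb K$. A form over $\mathbb K$ that vanishes there therefore vanishes on a whole component. We show that no nonzero complex form does so.

*Irreducibility.* The polynomial $\det(\lambda I-L)$, in $\lambda$ and the free entries of $L$, is irreducible. To see this, use the variables $y_i=\lambda-L_{ii}$, and suppose there are two nonconstant factors. They are homogeneous, and each $y_i$ occurs in exactly one of them. Setting all edge variables to zero shows that each factor contains some $y_i$.

By connectedness, an edge $ij$ joins the two resulting vertex classes. Set the other edge variables to $0$ and the other $y$-variables to $1$. This produces a nontrivial factorization of the irreducible polynomial $y_iy_j-L_{ij}^2$, a contradiction.

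Consequently, the space $\mathcal C$ of pairs $(L,\lambda)$, with $L\in\mathcal L$ and $\lambda$ an eigenvalue of $L$, is connected. For each component $\mathcal W_0$ and each index $k$, the map $\mathcal W_0\to\mathcal C$ that retains $(L,\lambda_k)$ is a covering. It is therefore onto.

*Induction on the number of vertices.* The claim is clear for one vertex. Otherwise, label the vertices so that deleting vertex $N$ leaves a connected graph, and let $j$ be a neighbor of $N$. Suppose a nonzero form $F$ vanishes on $\mathcal W_0$. Write
$$F=\sum_ku_k(N)F_k,$$
and choose $k_0$ such that $F_{k_0}$ is a nonzero form. If some $n_k=0$, let $k_*$ be such an index. Otherwise all $n_k=1$, and we put $k_*=k_0$. In either case, $F_{k_0}$ is a form on $N-1$ vertices in the $N-1$ vectors indexed by $k\ne k_*$.

By induction, there is a matrix $L'$ for the smaller graph, with simple spectrum, at which $F_{k_0}$ is nonzero for every ordering of the eigenvectors. Applying the induction hypothesis also to the forms $\prod_{i<N}u_k(i)$, we may require that no eigenvector of $L'$ has a zero entry.

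Choose $z_0$ outside the spectrum of $L'$, and consider
$$L_{\eta,z}=\begin{pmatrix}L'&\eta e_j\\ \eta e_j^\top&z\end{pmatrix}$$
for $(\eta,z)$ near $(0,z_0)$. By surjectivity, this family lifts to $\mathcal W_0$ with $\lambda_{k_*}=z$ when $\eta=0$. Choose the eigenvectors analytically. At $\eta=0$, we may take $u_{k_*}=e_N$ and $u_k=(u_k',0)$ for $k\ne k_*$, where $L'u_k'=\lambda_k'u_k'$.

If $k_*=k_0$, then at $\eta=0$ we have $F=F_{k_0}(u')\ne0$, a contradiction.

Otherwise $F$ does not involve $u_{k_*}$. The last eigenvector equation gives $u_k(N)=\eta u_k(j)/(\lambda_k-z)$ for $k\ne k_*$. Hence
$$0=\lim_{\eta\to0}\frac F\eta=\sum_{k\ne k_*}\frac{u_k'(j)F_k(u')}{\lambda_k'-z}$$
for all $z$ near $z_0$. But this rational function has a nonzero residue at $\lambda_{k_0}'$, again a contradiction. ∎

## Appendix F. Proofs of Lemma 5 and Theorem 2

We use the matroid partition theorem [17]. Given matroids on $\mathcal I$ with rank functions $\rho_k$, the set $\mathcal I$ can be partitioned into sets independent in the respective matroids if and only if $\sum_k\rho_k(\mathcal I')\ge|\mathcal I'|$ for all $\mathcal I'\subseteq\mathcal I$.

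*Proof of Lemma 5.* Suppose instead that each vertex $i$ has a nonzero $c_i\in\mathbb K^m$ with $\sum_tc_i(t)x_t(i)=0$. Define $g_k\in\mathbb C^m$ by $g_k(t)=u_k^\top x_t$, and let $\mathcal B_k$ be its support. Then
$$\sum_ku_k(i)\,c_i^\top g_k=0\qquad(i\in[N]).\tag{9}$$

Let $\rho_k(\mathcal I)$ be the rank of the restrictions $c_i|_{\mathcal B_k}$ for $i\in\mathcal I$, and let $\rho=\sum_k\rho_k$. We have $\rho([N])\le\sum_k|\mathcal B_k|\le N$. Choose a minimal nonempty $\mathcal I$ with $\rho(\mathcal I)\le|\mathcal I|$. We claim that
$$c_i^\top g_k=0\qquad\text{for all }i\in\mathcal I\text{ and all }k.\tag{10}$$

This is immediate if $\rho(\mathcal I)=0$. Otherwise minimality gives $\rho(\mathcal I)=|\mathcal I|$ and $\rho(\mathcal I')\ge|\mathcal I'|$ for every $\mathcal I'\subseteq\mathcal I$. The matroid partition theorem splits $\mathcal I$ into independent sets $\mathcal I_k$. Their sizes sum to $\rho(\mathcal I)$, so each is a basis of its matroid on $\mathcal I$.

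For $i\in\mathcal I$, let $c_{ik}$ be the coordinate vector of $c_i|_{\mathcal B_k}$ in this basis. Equations (9) for $i\in\mathcal I$ form a square system in the unknowns $c_j^\top g_k$ with $j\in\mathcal I_k$. Lemma 4 says that the system is nonsingular, which proves (10).

For any $i\in\mathcal I$, it follows that
$$\sum_tc_i(t)x_t=\sum_k(c_i^\top g_k)u_k=0.$$
This contradicts independence over $\mathbb K$. ∎

*Proof of Theorem 2.* We may assume $X\ne0$. Let $E\subseteq\mathbb C^N$ be the span over $\mathbb K$ of the snapshots. Since $\Psi_{\mathcal T}$ is invertible over $\mathbb K$, the space $E$ is also the $\mathbb K$-span of the columns of $H=F_{\mathcal T}^\top$.

Each row of $H$ has at most $b$ nonzero entries. Evaluation at any vertex therefore maps $E$ onto a $\mathbb K$-space of dimension at most $b$.

Choose $m=\min\{\dim_{\mathbb K}E,b+1\}$ snapshots that are independent over $\mathbb K$. Their total spectral sparsity is at most $a(b+1)\le N$. Lemma 5 gives a vertex $i$ at which their values are independent, so $m\le b$. Hence $m=\dim_{\mathbb K}E$, and evaluation at $i$ is injective on $E$. Every nonzero column of $H$ is thus nonzero at $i$. This proves the first part.

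For the second part, every row of $F_{\mathcal G}=U^\top X$ is a combination of the same $b$ or fewer temporal frequencies. By Chebotarëv's theorem, a nonzero such row has at most $b-1$ zeros. If there were $a+1$ nonzero rows, then $T>(a+1)(b-1)$ would give an instant at which all of them are nonzero. This contradicts separate sparsity. ∎
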